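# DIFFERENCE-OF-CONVEX LEARNING: A SHORT PROOF THAT DIRECTIONAL STATIONARITY IMPLIES SPARSITY OR RESTRICTED OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a convex loss plus a difference-of-convex penalty whose convex part is a weighted $\ell_1$-norm. The main theorem of Ahn, Pang, and Xin [*SIAM J. Optim.*, 27 (2017), pp. 1637–1665] says that a directional stationary solution of such a problem is either sparse or a restricted global minimizer. We give a short proof, with the same constants, that starts from the definition of stationarity and uses no subgradients, no separation argument, and no differentiation rule for maxima. One inequality yields optimality outside an explicit ball and sparsity inside it. An example shows that a lower bound on the penalty parameter, assumed in the original derivation but lost in one degenerate case of the printed statement, cannot be omitted.

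**Key words.** difference-of-convex programs, directional stationarity, sparsity, quadratic growth

**AMS subject classifications.** 90C26, 90C46, 65K10

## 1. Introduction.

Many nonconvex penalties for variable selection are obtained by subtracting a convex function from a weighted $\ell_1$-norm. Examples include the smoothly clipped absolute deviation, the capped $\ell_1$-function, and the difference of the $\ell_1$- and $\ell_2$-norms. Global minimizers of the resulting difference-of-convex (dc) programs are generally out of reach, whereas d(irectional)-stationary solutions can be computed [4, 5]. It therefore matters what can be guaranteed about the latter. Ahn, Pang, and Xin [1, Theorem 3.2] gave a general answer: for suitable penalty parameters, such a solution either has few nonzero components or globally minimizes every piece of the objective that is active at it.

Their proof, the only one known to us, goes through convex analysis. It differentiates a pointwise maximum to characterize d-stationarity by a family of convex programs. From the optimality condition of such a program it extracts a subgradient that serves all feasible directions at once. It then derives equations on the support of the solution and estimates them using the subdifferential of the $\ell_1$-norm. This produces a lower bound on the norm of the solution, which is inverted under a sign condition and inserted into a curvature estimate. A quadratic inequality reconciles the constants.

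Our contribution is to show that most of this chain can be deleted. We keep two elementary estimates of [1], the sum of the curvature bounds and the Lipschitz bound on the gradient of the loss. We also keep the insight that the norm of the solution links the two conclusions. The derivative of the maximum, the auxiliary programs, the subgradient, the support equations, the inversion, and the quadratic are not needed. Instead, we distinguish cases by the norm of the solution and read each conclusion directly from one inequality between function values.

The tools we use have precedents. That inequality is the classical first-order condition for the sum of a smooth and a convex function; see [3, Chapter II] and, for dc programs, [5, section 3.2]. We derive it in one line. Testing d-stationarity in a direction that shrinks the nonzero components is the device by which Yagishita and Gotoh [6, Lemma 6] prove exact penalization for the trimmed lasso. Sparsity of stationary points for the $\ell_1-\ell_2$ penalty was studied earlier in [7]. Cao, Huo, and Pang [2] develop the statistical side of [1] and remark that its hypotheses can make the objective strongly convex. This explains global optimality in special cases, but the theorem also covers nonconvex objectives.

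Section 2 fixes the notation. Section 3 treats the theorem, whose entire proof is in subsection 3.3. Section 4 records two further uses of the argument.

## 2. The dc program and its stationary solutions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|w\|_0$ is the number of nonzero components of $w$, and $e_j$ is the $j$th coordinate vector. For $\gamma>0$, the problem is

$$
\underset{w\in\mathcal W}{\text{minimize}}\ \ Z_\gamma(w)\triangleq \ell(w)+\gamma\Big[g(w)-\max_{1\le i\le I}h_i(w)\Big]. \tag{1}
$$

Here $\mathcal W\subseteq\mathbb R^m$ is nonempty, closed, and convex, the functions $\ell$ and $h_i$ are convex and differentiable, and

$$
g(w)\triangleq\sum_{j=1}^m\xi_j|w_j|,\qquad \xi_{\min}\triangleq\min_j\xi_j>0. \tag{2}
$$

Thus $Z_\gamma$ is the pointwise minimum of the *pieces* $F_i\triangleq\ell+\gamma(g-h_i)$. Let $\mathcal A(w)\triangleq\{i\mid F_i(w)=Z_\gamma(w)\}$ index the pieces active at $w$. A vector $w^*\in\mathcal W$ is *d-stationary* if

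$$
\lim_{\tau\downarrow0}\frac{Z_\gamma(w^*+\tau(w-w^*))-Z_\gamma(w^*)}{\tau}\ge0\qquad\forall\,w\in\mathcal W. \tag{3}
$$

The feasible vectors having an active piece in common with $w^*$ form the set

$$
\mathcal W_*\triangleq\{w\in\mathcal W\mid\mathcal A(w)\cap\mathcal A(w^*)\ne\emptyset\}.
$$

## 3. Sparsity or restricted optimality.

### 3.1. The two alternatives.

The aim is to show that a d-stationary solution $w^*$ satisfies the sparsity bound

$$
\sqrt{\|w^*\|_0}\le\frac{2a}{\xi_{\min}} \tag{4}
$$

or the growth bound

$$
F_i(w)-F_i(w^*)\ge\delta\,\|w-w^*\|^2\qquad\forall\,w\in\mathcal W,\ \ \forall\,i\in\mathcal A(w^*), \tag{5}
$$

where $a$ and $\delta$ are defined in (6) below. Far from the origin the functions $h_i$ have limited curvature, which gives (5). Near the origin the smooth part of a piece has a small gradient, which gives (4).

### 3.2. The assumptions.

We use the assumptions of [1, subsection 3.2], writing $L$, $\lambda$, and $H$ for the constants called $\mathrm{Lip}_{\nabla\ell}$, $\lambda^\ell_{\min}$, and $\mathrm{Lip}_{\nabla h}$ there.

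(A) There are constants $L>0$ and $\lambda,H,\beta,\zeta\ge0$ such that, for all $w,w'\in\mathcal W$ and all $i$,

- (A$_1$) $\ \|\nabla\ell(w)-\nabla\ell(w')\|\le L\|w-w'\|$;
- (A$_2$) $\ \ell(w)-\ell(w')-\nabla\ell(w')^T(w-w')\ge\frac\lambda2\|w-w'\|^2$;
- (A$_3$) $\ h_i(w)-h_i(w')-\nabla h_i(w')^T(w-w')\le\big(\frac H2+\frac{\beta}{\|w'\|}\big)\|w-w'\|^2$;
- (A$_4$) $\ \|\nabla h_i(w)\|\le\zeta$.

In (A$_3$), $0/0$ means $0$, and nothing is required when $w'=0$ and $\beta>0$.

(B) If $w\in\mathcal W$ and $w_j\neq0$, then $w\pm\varepsilon e_j\in\mathcal W$ for all sufficiently small $\varepsilon>0$.

Fix $c>0$ and put

$$
a\triangleq\zeta+c^{-1},\qquad \delta\triangleq\frac{\lambda-\gamma H}{2}-\frac{\beta L}{a}. \tag{6}
$$

The number $\delta$ is the constant $\delta_\gamma(c)$ of [1]. Our only requirement on $\gamma$ is

$$
\gamma\ge c\,\|\nabla\ell(0)\|\qquad\text{if }\beta>0. \tag{7}
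$$

### 3.3. Derivation of the main result.

Let $w^*$ be d-stationary and $i\in\mathcal A(w^*)$. Write $f\triangleq\ell-\gamma h_i$ and $v\triangleq\nabla f(w^*)$. Then $Z_\gamma\le F_i=f+\gamma g$, with equality at $w^*$. As $g$ is convex, for $0<\tau\le1$ the quotient in (3) is at most

$$
\frac{f(w^*+\tau(w-w^*))-f(w^*)}{\tau}+\gamma\,[\,g(w)-g(w^*)\,].
$$

Letting $\tau\downarrow0$ gives

$$
\gamma\,[\,g(w^*)-g(w)\,]\le v^T(w-w^*)\qquad\forall\,w\in\mathcal W. \tag{8}
$$

There are two cases, and which one occurs does not depend on $i$.

*Case 1: $\beta=0$ or $\|w^*\|>\gamma a/L$.* Here $\gamma\beta/\|w^*\|\le\beta L/a$. By (8), (A$_2$), and (A$_3$), every $w\in\mathcal W$ satisfies

$$
F_i(w)-F_i(w^*)\ \ge\ f(w)-f(w^*)-v^T(w-w^*)\ \ge\ \Big(\frac{\lambda-\gamma H}{2}-\frac{\beta L}{a}\Big)\|w-w^*\|^2 .
$$

This is (5).

*Case 2: $\beta>0$ and $\|w^*\|\le\gamma a/L$.* By (B), the point of $\mathcal W$ nearest the origin has no nonzero component, so $0\in\mathcal W$. Hence (A$_1$), (A$_4$), and (7) give $\|v\|\le L\|w^*\|+\|\nabla\ell(0)\|+\gamma\zeta\le2\gamma a$, and (8) yields

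$$
g(w^*)-g(w)\le2a\,\|w-w^*\|\qquad\forall\,w\in\mathcal W. \tag{9}
$$

Let $k\triangleq\|w^*\|_0$, which we may assume positive, and take $w=w^*-\varepsilon\operatorname{sign}(w^*)$, where $\operatorname{sign}(0)=0$. For small $\varepsilon>0$ this vector is feasible by (B), being the average of the $k$ vectors $w^*-k\varepsilon\operatorname{sign}(w_j^*)e_j$ with $w_j^*\ne0$. Then (9) gives $\varepsilon\,\xi_{\min}k\le2a\,\varepsilon\sqrt k$, which is (4).

**THEOREM 3.1** (Ahn, Pang, and Xin). *Assume* (A) *and* (B), *and let $c,\gamma>0$ satisfy* (7). *Every d-stationary solution $w^*$ of* (1) *satisfies* (4) *or* (5). *If* (5) *holds and $\delta\ge0$, then $w^*$ minimizes $Z_\gamma$ on $\mathcal W_*$. If* (5) *holds and $\delta>0$, then $w^*$ is the unique minimizer of each $F_i$, $i\in\mathcal A(w^*)$, on $\mathcal W$, and of $Z_\gamma$ on $\mathcal W_*$.*

*Proof.* The alternative was proved above. The other assertions follow from (5), because $Z_\gamma(w)-Z_\gamma(w^*)=F_i(w)-F_i(w^*)$ whenever $i\in\mathcal A(w)\cap\mathcal A(w^*)$. ∎

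*Remark.* At points other than $w^*$, assumption (B) served only to justify using (A$_1$) for the pair $(w^*,0)$, a step that [1] takes tacitly.

### 3.4. The condition on the penalty parameter.

Theorem 3.1 has the same conclusions as [1, Theorem 3.2], so it remains to compare the hypotheses. In place of (7), the printed statement assumes

$$
c\,\|\nabla\ell(0)\|\,H\ \le\ \gamma H\ \le\ \lambda-\frac{2\beta L}{a}, \tag{10}
$$

together with a quadratic inequality $q_*(c)\le0$. The latter is redundant, being the inequality between the outer members of (10) multiplied by $1+c\zeta$. The right inequality in (10) says that $\delta\ge0$. The left one implies (7) when $H>0$, and (7) is vacuous when $\beta=0$. In both situations Theorem 3.1 contains the printed statement.

If $H=0<\beta$, the left inequality in (10) reads $0\le0$. The bound $\gamma\ge c\|\nabla\ell(0)\|$ is evidently still intended. It is assumed in the derivation preceding [1, (13)], and it is stated in [1, Corollary 3.3], which treats $H=0$. With this bound, Theorem 3.1 applies. Without it, the assertion is false.

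*Example* 3.2. Let $\mathcal W=\mathbb R$, $I=1$, $c=1$, $\gamma=5$, and

$$
\ell(t)=\tfrac12\big(t-\tfrac{91}{4}\big)^2,\qquad g(t)=5|t|,\qquad h_1(t)=\sqrt{1+t^2}.
$$

The arithmetic-geometric mean inequality gives

$$
h_1(t)\le\frac{h_1(t)^2+h_1(s)^2}{2h_1(s)}=h_1(s)+h_1'(s)(t-s)+\frac{(t-s)^2}{2h_1(s)}.
$$

Since $h_1(s)\ge|s|$, assumption (A) holds with $L=\lambda=\zeta=1$, $H=0$, and $\beta=\frac12$. Assumption (B) is trivial. We have $a=2$ and $\delta=\frac14$, and (10) holds. At $t^*=\frac34$,

$$
Z_\gamma'(t^*)=-22+25-3=0,\qquad Z_\gamma''(t^*)=1-5\big(\tfrac45\big)^3=-\tfrac{39}{25}.
$$

Thus $t^*$ is d-stationary and a strict local maximizer, so (5) fails. So does (4), which would read $1\le\frac45$. ∎

## 4. Other sparsity functions.

The two observations below are not needed for Theorem 3.1.

### 4.1. The $\ell_1-\ell_2$ penalty.

The function $h_1=\|\cdot\|$ is not differentiable at the origin. This causes no difficulty: (4) is trivial for $w^*=0$, and subsection 3.3 uses differentiability of $h_i$, (A$_3$), and (A$_4$) only at the base point $w^*$. For $w^*\ne0$,

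$$
\|w\|\le\frac{\|w\|^2+\|w^*\|^2}{2\|w^*\|}=\|w^*\|+\frac{(w^*)^T(w-w^*)}{\|w^*\|}+\frac{\|w-w^*\|^2}{2\|w^*\|}.
$$

We may therefore take $H=0$, $\beta=\frac12$, and $\zeta=\xi_{\min}=1$.

**COROLLARY 4.1.** *Assume* (A$_1$), (A$_2$), *and* (B), *and let $c,\gamma>0$ satisfy $\gamma\ge c\|\nabla\ell(0)\|$. If $w^*$ is d-stationary for $Z_\gamma=\ell+\gamma(\|\cdot\|_1-\|\cdot\|)$ on $\mathcal W$, then $\sqrt{\|w^*\|_0}\le2(1+c^{-1})$ or*

$$
Z_\gamma(w)-Z_\gamma(w^*)\ge\frac12\Big(\lambda-\frac{L}{1+c^{-1}}\Big)\|w-w^*\|^2\qquad\forall\,w\in\mathcal W.\qquad∎
$$

This recovers [1, Theorem 5.2] with $L$ in place of $2L$. The gain comes from using $\beta=\frac12$ rather than $\beta=1$.

### 4.2. The nuclear norm.

Up to and including (9), the argument uses only the convexity of $g$, and it uses (B) only to get $0\in\mathcal W$. Let $\mathcal W=\mathbb R^{p\times q}$ carry the Frobenius inner product, and let $g$ be the sum of the singular values. Suppose that $w^*$ has rank $k\ge1$ and compact singular value decomposition $U\Sigma V^T$. For small $\varepsilon>0$, the matrix $w=w^*-\varepsilon UV^T$ satisfies $g(w^*)-g(w)=\varepsilon k$ and $\|w-w^*\|=\varepsilon\sqrt k$. Substitution in (9) gives the following.

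**COROLLARY 4.2.** *In this matrix setting, under* (A) *and* (7), *every d-stationary solution $w^*$ of* (1) *satisfies $\sqrt{\operatorname{rank}w^*}\le2a$ or* (5). ∎

Rank bounds at d-stationary points for the truncated nuclear norm penalty are studied in [6].

## 5. Concluding remarks.

Stationarity enters the theorem of Ahn, Pang, and Xin only through (8), and the $\ell_1$-norm enters only through the choice of one vector in (9). To carry the theorem over to another convex function $g$ on a convex set containing the origin, it suffices to exhibit a feasible direction along which $g$ decreases at a rate that grows with the complexity of $w^*$.

## REFERENCES

[1] M. Ahn, J.-S. Pang, and J. Xin, *Difference-of-convex learning: Directional stationarity, optimality, and sparsity*, SIAM J. Optim., 27 (2017), pp. 1637–1665.

[2] S. Cao, X. Huo, and J.-S. Pang, *A Unifying Framework of High-Dimensional Sparse Estimation with Difference-of-Convex (DC) Regularizations*, arXiv:1812.07130, 2018.

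[3] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[4] Z. Feng and Y. Yuan, *A Perturbed DCA for Computing d-Stationary Points of Nonsmooth DC Programs*, arXiv:2601.02084, 2026.

[5] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

[6] S. Yagishita and J. Gotoh, *Exact Penalization at D-Stationary Points of Cardinality- or Rank-Constrained Problem*, arXiv:2209.02315, 2022.

[7] P. Yin, Y. Lou, Q. He, and J. Xin, *Minimization of $\ell_{1-2}$ for compressed sensing*, SIAM J. Sci. Comput., 37 (2015), pp. A536–A563.
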